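# Convergence of Average Ratings without Contraction: A Sharp Square-Dini Threshold for Hybrid Assimilate-Contrast Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under assimilate-contrast effects, each online rating depends on earlier ones, so the aggregate rating may fail to converge. Xie et al. proved convergence under a contraction condition when users read the aggregate opinion. They treated users who read the latest ratings separately, and left general mixtures open. This paper analyzes such hybrid populations without contraction, when aggregate readers share positive opinion weights and recency depends on arrival order. Suppose the rating law stabilizes at a summable rate and, in the limit, gives every rating level positive probability. For the average rule, and for polynomial weights $k^c$ with $c>-1$, we prove that the aggregate opinion converges almost surely to an equilibrium whenever the rating law has a concave modulus of continuity $\psi$ with $\int_0^1\psi(r)^2\,dr/r<\infty$. The equilibria may form a continuum. The classical Poisson equation argument needs $\int_0^1\psi(r)\,dr/r<\infty$, and we gain the square through an entropy inequality. The condition is sharp for the average rule. For every concave modulus that violates it, we construct a five-star hybrid population whose average rating almost surely oscillates between 2.9 and 3.1 forever.

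**Index Terms**—Online rating system, assimilate-contrast effects, rating recency, stochastic approximation, urn process

## 1 INTRODUCTION

The aggregate rating of a product is both an estimate of its quality and an input to its future ratings. A user forms an expectation from past ratings and compares it with her experience. Zhang et al. [2] found that her rating moves toward the expectation when the gap is small (assimilation) and away from it when the gap is large (contrast). This feedback is nonlinear and need not be monotone.

Xie et al. [1] gave a convergence theory for it. They distinguish users who read the aggregate opinion from users who read a few latest ratings. For the first type, their main result [1, Theorems 1 and 2] gives almost sure convergence if the law of the next rating contracts toward a fixed opinion vector. For the second type, they use non-stationary Markov chains. They leave the general mixture open [1, Section 3.3].

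Contraction excludes strong contrast, and it excludes every population with more than one equilibrium. General theory removes this restriction only in part. The urn theorem of Hill, Lane and Sudderth [3] needs only a continuous response, but it allows no dependence on the latest ratings. Stochastic approximation with Markov noise [4], [5], [6] allows such dependence, but its standard conclusion is convergence to a set of equilibria. Two questions remain: *(1) Does the aggregate opinion of a hybrid population converge without contraction? (2) How regular must the users' response be?*

There are two challenges. *How to control the aggregate opinion where it has no mean drift?* On an interval of equilibria, small correlations between the aggregate and the latest ratings can accumulate. We show that their effect is of second order. *How to show that the second-order effect is real?* We need a fixed continuous response that pushes the average up at some times and down at others. We obtain it by reading the time from the denominator of the average.

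Throughout, aggregate readers share positive opinion weights and recency depends on arrival order. Our contributions are:

- We prove almost sure convergence for every mixture of the two user types under the square-Dini condition $\int_0^1\psi(r)^2dr/r<\infty$ (Theorem 3). Nothing is assumed about the shape of the response or the set of equilibria. We assume full support, summable stabilization, and step sizes of order $1/k$ and bounded variation, as in the average rule.
- We prove that this condition is sharp for the average rule (Theorem 4). Continuity therefore suffices for either pure population, but not for their mixture.
- For all aggregation rules allowed in [1], we replace contraction by a weaker sign condition (Theorem 1), and we remove it for Lipschitz responses that stabilize summably (Theorem 2). These two results combine classical tools. For hybrid populations they need a continuous response and a forgetting condition, which holds whenever a positive share of users reads the aggregate.

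Section 2 describes the model, and Section 3 states the results. Section 4 discusses related work, and Section 5 concludes.

## 2 ONLINE RATING MODEL

We recall the model of [1] for a single item and then formulate the hybrid population. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm.

### 2.1 Ratings and Initial Opinions

Ratings $R_1,R_2,\ldots$ take values in $\mathcal M=\{1,\ldots,M\}$, where $M\ge2$. Let $\mathcal H_k$ be the history of the first $k$ ratings. Let $\mathcal O$ be the set of probability vectors on $\mathcal M$, with vertices $e_1,\ldots,e_M$. Given weights $\alpha_j>0$, the aggregate opinion is
$$h_k=\frac{\sum_{j\le k}\alpha_je_{R_j}}{\sum_{j\le k}\alpha_j}=(1-\omega_k)h_{k-1}+\omega_ke_{R_k},\qquad \omega_k\triangleq\frac{\alpha_k}{\sum_{j\le k}\alpha_j}.$$
The average rule has $\omega_k=1/k$. As in [1, Theorem 1], we always assume
$$\sum_k\omega_k=\infty,\qquad\sum_k\omega_k^2<\infty.\tag{1}$$

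**Aggregate readers.** These users form the initial opinion $X_k\triangleq\Gamma(h_k)$, where
$$\Gamma(h)=\frac{\sum_m m\beta_mh_m}{\sum_m\beta_mh_m}.$$
The weights $\beta_m$ are common to all users, as in [1, Eq. (5)], and positive, as in all parametric forms given there. Put $D_k\triangleq\sum_m\beta_mh_{k,m}$. Direct calculation gives
$$X_{k+1}-X_k=\omega_{k+1}\,\beta_{R_{k+1}}(R_{k+1}-X_k)/D_{k+1}.\tag{2}$$

**Recency readers.** These users see the window $S_k\triangleq(R_{k-n+1},\ldots,R_k)\in\mathcal M^n$. Their initial opinion is an average of its entries, weighted by arrival order.

### 2.2 Hybrid Populations

A user $u$ with initial opinion $y$ draws her rating from a distribution with mean $r_u+\gamma_{u,k}\Theta(y-r_u)$. Here $r_u$ is her intrinsic rating, $\gamma_{u,k}$ is the strength of the effect, and $\Theta$ is the assimilate-contrast function. Users arrive independently from a fixed distribution, which may reflect selection bias. Averaging over the arriving user gives
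$$\mathbb P[R_{k+1}=m\mid\mathcal H_k]=p_k(m\mid X_k,S_k),\qquad k\ge n,\tag{3}$$
for a deterministic *rating law* $p_k(m\mid x,s)$, where $x\in[1,M]$ and $s\in\mathcal M^n$. The first $n$ ratings are arbitrary.

Our convergence results use only (3), so they also cover users who read both signals. We call the population *aggregate-only* if $p_k$ does not depend on $s$.

**Assumption 1 (forgetting).** *There is $\kappa>0$ such that $\sum_m\min_sp_k(m\mid x,s)\ge\kappa$ for all $k$ and $x$.*

**Remark:** This holds if a share $\kappa$ of the users are aggregate readers. It also holds if all rating probabilities are bounded below.

A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ that vanishes only at $0$.

**Assumption 2 (continuity).** *There is a modulus $\psi$ such that $\|p_k(\cdot\mid x,s)-p_k(\cdot\mid x',s)\|\le\psi(|x-x'|)$ for all $k,s,x,x'$.*

**Assumption 3 (stabilization).** *There is a rating law $p$ such that*
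$$\delta_k\triangleq\sup_{j\ge k}\sup_{x,s}\|p_j(\cdot\mid x,s)-p(\cdot\mid x,s)\|\to0.$$

**Remark:** In [1], $\Theta$ is continuous and, in the recency analysis, the strengths converge. Assumptions 2 and 3 impose the corresponding properties on the whole rating law.

## 3 THEORETICAL ANALYSIS

We first reduce the dynamics to one dimension and relax contraction. We then remove contraction and determine the regularity needed in its place. *Proofs are in the supplementary material after the references.*

### 3.1 Relaxing Contraction

**Opinion dynamics via a frozen chain.** Hold the aggregate readers' opinion fixed at $x$. The window is then a Markov chain whose transition matrix $P_{k,x}$ moves $s$ to $(s_2,\ldots,s_n,m)$ with probability $p_k(m\mid x,s)$. Let $\pi_{n,x}$ be uniform and let $\pi_{k+1,x}=\pi_{k,x}P_{k,x}$. Table 1 defines the remaining notation.

TABLE 1: Notation for the frozen chain.

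| Symbol | Definition | Meaning |
|---|---|---|
| $F_k(x)$ | $\sum_s\pi_{k,x}(s)\,p_k(\cdot\mid x,s)$ | law of the next rating |
| $g_k(x)$ | $\sum_m\beta_m(m-x)F_{k,m}(x)$ | drift, with the sign of $\Gamma(F_k(x))-x$ |
| $T_{a,b}$ | $\sum_{k=a}^{b-1}\omega_{k+1}$ | elapsed weight |

**Lemma 1.** *Suppose the population is aggregate-only, or Assumptions 1 and 2 hold. Almost surely there is a sequence $\zeta_a\to0$ such that, for all $b>a\ge n$,*
$$\Big\|h_b-h_a-\sum_{k=a}^{b-1}\omega_{k+1}(F_k(X_k)-h_k)\Big\|\le\zeta_a(1+T_{a,b}),\tag{4}$$
$$\Big|X_b-X_a-\sum_{k=a}^{b-1}\omega_{k+1}\frac{g_k(X_k)}{D_k}\Big|\le\zeta_a(1+T_{a,b}).\tag{5}$$
*If the population is aggregate-only, or if $\sum_k\omega_k\psi(\omega_k)<\infty$, both right sides can be replaced by $\zeta_a$.*

**Convergence to a given opinion.** In our notation, the contraction condition of [1, Theorem 2] says that, for some norm $\|\cdot\|_*$, vector $v$ and constant $\rho<1$,
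$$\|F_k(\Gamma(h))-v\|_*\le\rho\|h-v\|_*\qquad\text{for all }h\in\mathcal O\text{ and all }k.\tag{6}$$
Theorem 1 of [1] is the case where $v$ is the intrinsic opinion of the arriving users.

**Theorem 1.** *Suppose the population is aggregate-only, or Assumptions 1 and 2 hold. Suppose there are $x^*\in[1,M]$ and $v\in\mathcal O$ such that $F_k(x)\to v$ as $(k,x)\to(\infty,x^*)$, and*
$$\limsup_{k\to\infty}\ \sup_{|x-x^*|\ge\epsilon}(x-x^*)g_k(x)<0\qquad\text{for every }\epsilon>0.\tag{7}$$
*Then $h_k\to v$ almost surely. Condition (6) implies both of these hypotheses, with $x^*=\Gamma(v)$.*

**Remark:** The implication is strict. Take an aggregate-only population with $M=2$ and $\beta_1=\beta_2$. Let $p(2\mid x)$ be decreasing, with value $1/2$ and slope $-2$ at $x=3/2$. This strong contrast violates (6) in every norm, yet Theorem 1 gives $h_k\to(1/2,1/2)$.

### 3.2 Removing Contraction

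Under Assumptions 1–3, the transition matrix $P_x$ of the limiting law $p$ has a unique stationary distribution $\pi_x$. Define $F$ and $g$ as in Table 1, using $p$ and $\pi_x$. The set of *equilibria* is
$$\mathcal E\triangleq\{x:g(x)=0\}=\{x:\Gamma(F(x))=x\}.$$

**Definition 1.** *The aggregate opinion* settles *if, almost surely, $X_k$ converges to a possibly random point $X_\infty\in\mathcal E$ and $h_k\to F(X_\infty)$.*

When it settles, every quality estimate that is a continuous function of $h_k$ also converges.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Almost surely, every limit point of $X_k$ lies in $\mathcal E$. The aggregate opinion settles in each of the following cases:*

*(a) $\mathcal E$ contains no interval of positive length;*

*(b) $\sum_k\omega_k\delta_k<\infty$ and the population is aggregate-only;*

*(c) $\sum_k\omega_k\delta_k<\infty$ and $\sum_k\omega_k\psi(\omega_k)<\infty$.*

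**Remark:** Case (a) includes populations of recency readers only, for which $F$ is constant. Case (b) extends the urn theorem of [3] to this model. Case (c) covers Lipschitz responses under every rule that satisfies (1). It is what the Poisson equation method [4] gives when combined with the crossing argument of [3]. For the average rule it requires the Dini condition $\int_0^1\psi(r)\,dr/r<\infty$. We now go beyond this baseline.

### 3.3 The Square-Dini Condition

**Decoupling via entropy.** The next lemma says that a running total of ratings carries little information about the current window. This holds even if the rating probabilities are perturbed by an adversary who sees the whole history.

**Lemma 2.** *Let $p^0(m\mid s)\ge\kappa_0>0$ be a fixed rating law with stationary window distribution $\pi$. Starting from a fixed window $S_0$, let $R_1,\ldots,R_L$ be random ratings with*
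$$\|\mathbb P[R_{t+1}=\cdot\mid R_1,\ldots,R_t]-p^0(\cdot\mid S_t)\|\le\epsilon,\qquad0\le t<L.$$
*Let $Y_t=\sum_{j=1}^ta_je_{R_j}$ with deterministic $a_j$, and suppose each $Y_t$ takes at most $N$ values. Let $\nu_t$ be the conditional law of $S_t$ given $Y_t$. Then, with $C$ depending only on $n$ and $\kappa_0$,*
$$\sum_{t=1}^L\mathbb E\|\nu_t-\pi\|^2\le C(1+L\epsilon^2+\ln N).$$

**Convergence of opinions.** The following is our main result.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\sum_k\omega_k\delta_k<\infty$, and $p(m\mid x,s)>0$ for all $m,x,s$. Suppose the aggregation rule satisfies*
$$0<\inf_kk\omega_k\le\sup_kk\omega_k<\infty,\qquad\sum_k|\omega_{k+1}-\omega_k|<\infty.\tag{8}$$
*If*
$$\int_0^1\frac{\psi(r)^2}{r}\,dr<\infty,\tag{9}$$
*then the aggregate opinion settles.*

**Remark:** Condition (8) holds for $\alpha_k=k^c$ with $c>-1$, since $\omega_k$ is then decreasing and $k\omega_k\to c+1$. In particular it holds for the average rule. Full support is also assumed in [1, Theorems 4 and 5]. Theorem 3 does not restrict the proportions of the two user types or the number and stability of the equilibria.

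### 3.4 Sharpness

**Theorem 4.** *Let $\psi$ be any modulus that violates (9). Take $M=5$, $n=2$, equal weights $\beta_m$ and the average rule, so that $X_k$ is the plain average rating. There is a hybrid population whose rating law is independent of $k$, is bounded below by $0.1$, and satisfies Assumption 2 with a constant multiple of $\psi$, such that almost surely*
$$\liminf_{k\to\infty}X_k=2.9,\qquad\limsup_{k\to\infty}X_k=3.1.$$

**Corollary 1.** *Fix a modulus $\psi$ and use the average rule. The aggregate opinion settles for every hybrid population whose rating law is time-independent, has full support and has modulus $O(\psi)$, if and only if (9) holds.*

**Remark:** If $\psi(r)=(\ln(1/r))^{-\theta}$ near zero, the exact condition is $\theta>1/2$, while Theorem 2(c) needs $\theta>1$. In the population of Theorem 4, each user reads at most one signal, and all share one continuous function $\Theta$. It therefore lies within the hybrid model of [1]. Its oscillations are extremely slow: the example marks the limit of what can be proved and is not a prediction about real platforms.

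## 4 RELATED WORK

Assimilate-contrast effects in ratings were identified by Zhang et al. [2]. The model and the hybrid question are due to Xie et al. [1]. Convergence and its speed under linear herding are studied in [7]. Kontalexi et al. show that social influence can create several equilibria for the average rating [8], and an interval of equilibria when the median is displayed [9]. Compared with these works, we treat nonlinear feedback through the aggregate and the latest ratings together.

Hill, Lane and Sudderth [3] proved that the proportion in a two-color urn converges for every continuous urn function; see [10] for later developments. We use their crossing argument. Theorem 4 shows that its analogue for a five-level average fails once the next draw also depends on the last two draws.

The Poisson equation method for Markov noise is developed in Benveniste, Métivier and Priouret [4], and Lemma 1 is a time-dependent version of it. Borkar [5] proves convergence to chain transitive sets under continuity. Fort et al. [6] allow discontinuous updates, assume Hölder transition kernels, and prove convergence to a connected component of the stationary set. These results cover more general noise and higher dimensions. Theorem 3 uses the window structure of the rating model to obtain a single limit below Dini regularity.

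Using entropy increments to measure what a walk's position reveals about its steps is an idea from random walks on groups [11]. Lemma 2 adapts it to perturbed window chains. The drift in Theorem 4 resembles Parrondo's paradox [12], in which switching between games creates a drift that neither has alone. Square summability is also the threshold for uniqueness of chains with infinite memory [13], [14]. That is a different problem, and we do not use those results.

## 5 CONCLUSION

Contraction is not needed for the aggregate opinion of a hybrid population to converge. Under the average rule, with full support and summable stabilization, the square-Dini condition suffices, and no weaker condition on the modulus does. We have not determined the sharp modulus for step sizes of order other than $1/k$. User-specific weights $\beta_m$ and recency based on time stamps are also outside our results.

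## REFERENCES

[1] H. Xie, M. Zhong, X. Shi, X. Zhang, J. Zhong, and M. Shang, "Probabilistic modeling of assimilate-contrast effects in online rating systems," *IEEE Trans. Knowl. Data Eng.*, 2023, doi:10.1109/TKDE.2023.3292352.

[2] X. Zhang, H. Xie, J. Zhao, and J. C. S. Lui, "Understanding assimilation-contrast effects in online rating systems: Modelling, debiasing, and applications," *ACM Trans. Inf. Syst.*, vol. 38, 2019.

[3] B. M. Hill, D. Lane, and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probab.*, vol. 8, pp. 214–226, 1980.

[4] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] V. S. Borkar, "Stochastic approximation with 'controlled Markov' noise," *Systems Control Lett.*, vol. 55, 2006.

[6] G. Fort, E. Moulines, A. Schreck, and M. Vihola, "Convergence of Markovian stochastic approximation with discontinuous dynamics," *SIAM J. Control Optim.*, vol. 54, 2016.

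[7] H. Xie, M. Zhong, D. Lian, Z. Wang, and E. Chen, "Analytical and empirical study of herding effects in recommendation systems," arXiv:2408.10895, 2024.

[8] M. Kontalexi et al., "Social influence distorts ratings in online interfaces," arXiv:2502.19861, 2025.

[9] M. Kontalexi, A. Gelastopoulos, and P. P. Analytis, "Social influence and collective wisdom in sequential estimation," arXiv:2612.17048, 2026.

[10] R. Pemantle, "A survey of random processes with reinforcement," *Probab. Surv.*, vol. 4, 2007.

[11] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[12] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, vol. 402, 1999.

[13] A. Johansson and A. Öberg, "Square summability of variations of g-functions and uniqueness of g-measures," *Math. Res. Lett.*, vol. 10, 2003.

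[14] N. Berger, C. Hoffman, and V. Sidoravicius, "Non-uniqueness for specifications in $\ell^{2+\epsilon}$," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

## SUPPLEMENTARY MATERIAL: PROOFS

The letter $C$ denotes deterministic constants that depend only on the model. By concavity, $\psi(r)/r$ is nonincreasing, so $\psi(Cr)\le C\psi(r)$ for $C\ge1$.

### A. Proof of Lemma 1

**Mixing.** Write $P_{k,j,x}=P_{k,x}\cdots P_{j-1,x}$. Every row of $P_{k,k+n,x}$ dominates the product of the measures $\min_sp_l(\cdot\mid x,s)$, $k\le l<k+n$. This product has mass at least $\kappa^n$. Hence there is $\varrho\in(0,1)$ such that every row vector $\nu$ with zero sum satisfies
$$\|\nu P_{k,j,x}\|\le C\varrho^{j-k}\|\nu\|.\tag{10}$$
We also have
$$P_{k,j,x}-P_{k,j,x'}=\sum_{l=k}^{j-1}P_{k,l,x}(P_{l,x}-P_{l,x'})P_{l+1,j,x'},$$
and the middle factors have zero row sums. Under Assumption 2 it follows that, for zero-sum $\nu$,
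$$\|\pi_{k,x}-\pi_{k,x'}\|\le C\psi(|x-x'|),\qquad\|\nu(P_{k,j,x}-P_{k,j,x'})\|\le C(j-k)\varrho^{j-k}\psi(|x-x'|)\|\nu\|.\tag{11}$$

**Decomposition.** Let $\Lambda$ be the matrix whose row $s$ is $e_{s_n}$, so that $F_k(x)=\pi_{k+1,x}\Lambda$. Let $\mathbf 1_s$ be the point mass at $s$. Define
$$U_k(x,s)=\sum_{j>k}\omega_j(\mathbf 1_s-\pi_{k,x})P_{k,j,x}\Lambda,\qquad\bar\omega_k=\sum_{i\ge1}i\varrho^i\omega_{k+i}.$$
For an aggregate-only population, $U_k=0$. Otherwise (10) and (11) give
$$\|U_k\|\le C\bar\omega_k,\qquad\|U_k(x,s)-U_k(x',s)\|\le C\bar\omega_k\psi(|x-x'|).$$
By definition,
$$U_k(x,s)=\sum_{s'}P_{k,x}(s,s')\big[\omega_{k+1}(e_{s'_n}-F_k(x))+U_{k+1}(x,s')\big].$$
Put $u_k=U_k(X_k,S_k)$ and $r_{k+1}=u_{k+1}-U_{k+1}(X_k,S_{k+1})$. Then
$$\omega_{k+1}(e_{R_{k+1}}-F_k(X_k))=\xi_{k+1}+u_k-u_{k+1}+r_{k+1},\tag{12}$$
where $\xi_{k+1}$ is a martingale difference with $\|\xi_{k+1}\|\le C\bar\omega_k$. By (2), $\|r_k\|\le C\bar\omega_k\psi(\omega_k)$.

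Minkowski's inequality gives $\sum\bar\omega_k^2<\infty$. So $\sum\xi_k$ converges almost surely and $u_k\to0$. Since $\sum_{k=a+1}^b\omega_{k+i}\le T_{a,b}+i$,
$$\sum_{k=a+1}^b\|r_k\|\le C\sup_{k>a}\psi(\omega_k)\,(1+T_{a,b}).$$
This proves (4).

For (5), let $G_{k,m}=\beta_m(m-X_k)/D_k$. By (2),
$$X_{k+1}-X_k=\omega_{k+1}\langle G_k,e_{R_{k+1}}\rangle+O(\omega_{k+1}^2).$$
Also $\langle G_k,F_k(X_k)\rangle=g_k(X_k)/D_k$. Take the inner product of (12) with the bounded, $\mathcal H_k$-measurable vector $G_k$. The terms $\xi$ and $r$ are handled as before. The series $\sum\langle G_k,u_k-u_{k+1}\rangle$ converges by summation by parts, because $\|G_k-G_{k-1}\|\le C\omega_k$ and $\sum\omega_k\bar\omega_k<\infty$.

For the last assertion it suffices that $\sum\|r_k\|<\infty$. In the aggregate-only case, $r_k=0$. In the other case, use $\omega_{k+i}\psi(\omega_k)\le\omega_k\psi(\omega_k)+\omega_{k+i}\psi(\omega_{k+i})$. ∎

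### B. Proofs of Theorems 1 and 2

We work on the event of Lemma 1 and use three facts. In the first two, $z_k$ is a bounded real sequence with $z_{k+1}-z_k\to0$.

**(F1)** Let $J$ be a compact interval of positive length. Suppose $z_b-z_a\le o(1)$ as $a\to\infty$, uniformly over stretches with $z_a,\ldots,z_{b-1}\in J$. Then $z$ crosses $J$ upward only finitely often. Indeed, each late crossing contains such a stretch with $z_b-z_a\ge|J|-o(1)$.

**(F2)** Let $c>0$. Suppose $z_b-z_a\le-cT_{a,b}+\zeta_a(1+T_{a,b})$ whenever $a$ is large and $z_a,\ldots,z_{b-1}\ge z^*$. Then $\limsup z_k\le z^*$. Indeed, $T_{a,\infty}=\infty$ forces $z_k<z^*$ infinitely often, and (F1) applies to every interval $[z^*,z^*+\epsilon]$.

**(F3)** If $F_k(X_k)\to v$, then $h_k\to v$. Indeed, (4) and (F2) give $\limsup h_{k,m}\le v_m+\epsilon$ for all $m$ and $\epsilon>0$, and both vectors sum to one.

**Proof of Theorem 1.** By (5) and (7), fact (F2) applies to $\pm(X_k-x^*)$ with any $z^*>0$. Thus $X_k\to x^*$, and (F3) gives $h_k\to v$.

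Now assume (6). Applying it to a point of $\mathcal O$ nearest to $v$ shows that $v\in\mathcal O$. Put $x^*=\Gamma(v)$ and
$$d(x)=\min\{\|h-v\|_*:h\in\mathcal O,\ \Gamma(h)=x\}.$$
Then $d$ vanishes only at $x^*$, and $\|F_k(x)-v\|_*\le\rho\,d(x)$. Moving a minimizer slightly toward $e_1$ or $e_M$ attains all nearby values of $\Gamma$, so $d$ is upper semicontinuous. Hence $F_k(x)\to v$ as $x\to x^*$, uniformly in $k$.

If (7) fails, compactness gives $x_l\to x\ne x^*$ and $F_{k_l}(x_l)\to f$ with $(x-x^*)(\Gamma(f)-x)\ge0$. The segment from $v$ to $f$ then contains a point where $\Gamma=x$. So $d(x)\le\|f-v\|_*\le\rho\,d(x)$, a contradiction. ∎

**Proof of Theorem 2.** The limit $p$ inherits Assumptions 1 and 2. The telescoping argument for (11) gives
$$\|\pi_x-\pi_{x'}\|\le C\psi(|x-x'|),\qquad\sup_x\|F_k(x)-F(x)\|\le\bar\delta_k\triangleq C\Big(\varrho^k+\sum_{j=n}^k\varrho^{k-j}\delta_j\Big).\tag{13}$$
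Thus $F$ and $g$ are continuous, and $F_k\to F$ and $g_k\to g$ uniformly.

The limit points of $X_k$ form an interval $[x_-,x_+]$. If it is a single point outside $\mathcal E$, then (5) makes $X_k$ unbounded, which is impossible. Suppose $x_-<x_+$ and $g$ is nonzero somewhere in this interval. Then on some compact interval $J\subset(x_-,x_+)$, the functions $g_k$ eventually have one sign and are bounded away from zero. By (5) and (F1), $J$ is crossed only finitely often in one direction, a contradiction. Hence $[x_-,x_+]\subset\mathcal E$.

In case (a), this gives $x_-=x_+$. In cases (b) and (c), monotonicity of $\delta_k$ gives
$$\sum_j\omega_{j+i}\delta_j\le\sum_j\omega_{j+i}\delta_{j+i}+\sum_j(\delta_j-\delta_{j+i})\le C+2i.$$
Therefore $\sum\omega_{k+1}\bar\delta_k<\infty$. On stretches inside $\mathcal E$, the last assertion of Lemma 1 yields
$$|X_b-X_a|\le\zeta_a+C\sum_{k\ge a}\omega_{k+1}\bar\delta_k\to0.$$
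By (F1), again $x_-=x_+$. In all cases, (F3) completes the proof. ∎

### C. Proof of Lemma 2

Let $P$ be the window transition matrix of $p^0$, and put $d=\kappa_0^n$. All entries of $P^n$ and of $\pi$ are at least $d$. So $P^n=d\,\Pi+(1-d)\tilde P$, where every row of $\Pi$ is $\pi$, the matrix $\tilde P$ is stochastic, and $\pi\tilde P=\pi$. We may assume $n\epsilon\le d^2$, since otherwise the bound $4L$ suffices.

For $t\ge n$, let $\nu'_t$ be the conditional law of $S_t$ given $Y_{t-n}$. With $\mathrm{KL}$ denoting relative entropy, put
$$K_t=\mathbb E\,\mathrm{KL}(\nu_t\|\pi),\qquad K'_t=\mathbb E\,\mathrm{KL}(\nu'_t\|\pi).$$
Then $K_t\le\ln(1/d)$. With $\mathrm{Ent}$ denoting Shannon entropy,
$$K_t=\mathrm{Ent}(Y_t)-\mathrm{Ent}(S_t,Y_t)-\mathbb E\ln\pi(S_t).$$
The same formula holds for $K'_t$ with $Y_{t-n}$ in place of $Y_t$. The window $S_t$ determines $Y_t-Y_{t-n}$, so the two joint entropies are equal. Therefore
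$$K_t-K'_t=\mathrm{Ent}(Y_t)-\mathrm{Ent}(Y_{t-n}).\tag{14}$$

Given $R_1,\ldots,R_{t-n}$, the law of $S_t$ is within $n\epsilon$ of $P^n(S_{t-n},\cdot)$. Averaging given $Y_{t-n}$ yields
$$\nu'_t=\nu_{t-n}P^n+z=(1-d)\,\nu_{t-n}\tilde P+d\,(\pi+z/d),$$
where $z$ has zero sum and $\|z\|\le n\epsilon$. Since $n\epsilon\le d^2$, the vector $\pi+z/d$ is a probability vector. Convexity, the data processing inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$K'_t\le(1-d)K_{t-n}+(n\epsilon/d)^2.$$
Insert this in (14) and sum over $t$. The entropies telescope, so
$$d\sum_{t=0}^LK_t\le n\ln(1/d)+L(n\epsilon/d)^2+n\ln N.$$
Pinsker's inequality gives $\mathbb E\|\nu_t-\pi\|^2\le2K_t$, which completes the proof. ∎

### D. Proof of Theorem 3

By compactness, $p\ge\kappa_0$ for some $\kappa_0>0$. Fix a compact interval $J$ of positive length, with rational endpoints, in the interior of $\mathcal E$. We shall find a deterministic summable sequence $(B_i)$ such that, for large $i$,
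$$\big|\mathbb E[X_{(i+1)^2}-X_{i^2}\mid\mathcal H_{i^2}]\big|\le B_i\qquad\text{on }\{X_{i^2}\in J\}.\tag{15}$$

This suffices. The increments in (15) are $O(1/i)$, so martingale convergence shows that
$$\sum_i\mathbb 1_{\{X_{i^2}\in J\}}(X_{(i+1)^2}-X_{i^2})$$
converges almost surely. By (F1), $X_{i^2}$ crosses each of the countably many such $J$ only finitely often. It has the same limit points as $X_k$, and by Theorem 2 these form an interval in $\mathcal E$. That interval must therefore be a point, and (F3) applies.

**Step 1: Reduction to a correlation.** Let $k=i^2$ and $L=2i+1$. Condition on $\mathcal H_k$ throughout, with $x=X_k\in J$. For $k\le t\le k+L$ we have $|X_t-x|+|D_t-D_k|\le C/i$. Put $H(s)=\beta_{s_n}(s_n-x)$. By (2),
$$X_{k+L}-X_k=D_k^{-1}\sum_{t=k+1}^{k+L}\omega_tH(S_t)+O(i^{-2}).$$
Since $\pi_xH=g(x)=0$, the function $\hat H=\sum_{j\ge0}P_x^jH$ is bounded by $C$ and satisfies $\hat H-P_x\hat H=H$. Define
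$$\Phi(y,s)=\big((P_y-P_x)\hat H\big)(s).$$
By (3) and Assumption 3,
$$\mathbb EH(S_t)=\mathbb E\hat H(S_t)-\mathbb E\hat H(S_{t+1})+\mathbb E\Phi(X_t,S_t)+O(\delta_k).$$
Let $\Delta_i=\sum_{t=k+1}^{k+L}|\omega_{t+1}-\omega_t|$. Summation by parts gives
$$|\mathbb E[X_{k+L}-X_k]|\le C\Big(\frac1{i^2}+\Delta_i+\frac{\delta_k}i+\frac1{i^2}\sum_{t=k+1}^{k+L}|\mathbb E\Phi(X_t,S_t)|\Big).\tag{16}$$

**Step 2: The stationary mean of $\Phi$ is of second order.** Put $\epsilon=\psi(1/i)+\delta_k$, and let $|y-x|\le C/i$. Then $|\Phi(y,s)|\le C\epsilon$, and $y\in\mathcal E$ when $i$ is large. Since $\pi_yP_y=\pi_y$,
$$\pi_y\Phi(y,\cdot)=\pi_y(\hat H-P_x\hat H)=\pi_yH=g(y)+O(1/i)=O(1/i).$$
By (13), $\|\pi_x-\pi_y\|\le C\epsilon$. Hence
$$|\pi_x\Phi(y,\cdot)|\le C(\epsilon^2+1/i).\tag{17}$$

**Step 3: Discretization.** For $k<t\le k+L$, let $a^0_t=\alpha_t/\sum_{j\le k}\alpha_j$. These numbers sum to $\prod_t(1-\omega_t)^{-1}-1$, which is at most one for large $i$. Round each down to a multiple $a_t$ of $e^{-\sqrt i}$, and put $Y_t=\sum_{j=k+1}^ta_je_{R_j}$. Then $Y_t$ takes at most $N=(1+e^{\sqrt i})^M$ values.

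The formula for $\Gamma$ is scale invariant, and it is Lipschitz on nonnegative vectors of mass at least one. Thus $X_t=\Gamma(h_k+\sum_{j=k+1}^ta^0_je_{R_j})$, and $\tilde X_t\triangleq\Gamma(h_k+Y_t)$ satisfies
$$|\tilde X_t-X_t|\le CLe^{-\sqrt i}\le e^{-\sqrt i/2}.$$
By (9), $\psi(r)^2\ln(1/r)\le\int_r^1\psi(u)^2\,du/u\le C$. Consequently
$$|\Phi(X_t,S_t)-\Phi(\tilde X_t,S_t)|\le C\psi(e^{-\sqrt i/2})\le Ci^{-1/4}.$$

**Step 4: Decoupling.** Let $\nu_t$ be the law of $S_t$ given $Y_t$. As $\tilde X_t$ is a function of $Y_t$, we have $\mathbb E\Phi(\tilde X_t,S_t)=\mathbb E[\nu_t\Phi(\tilde X_t,\cdot)]$. By (17) and Step 3,
$$|\mathbb E\Phi(X_t,S_t)|\le C\big(i^{-1/4}+\epsilon^2+\epsilon\,\mathbb E\|\nu_t-\pi_x\|\big)\le C\big(i^{-1/4}+\epsilon^2+\mathbb E\|\nu_t-\pi_x\|^2\big).$$
Within the block, the conditional law of each rating is within $C\epsilon$ of $p(\cdot\mid x,S_t)$. Lemma 2 therefore bounds the sum in (16) by $C(i^{3/4}+i\epsilon^2)$. This proves (15) with
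$$B_i=C\Big(i^{-5/4}+\Delta_i+\frac{\delta_{i^2}}i+\frac{\psi(1/i)^2}i\Big).$$
The second term is summable by (8). The third is summable because $\delta_k$ is nonincreasing and $\sum\delta_k/k<\infty$. The fourth is summable by (9). ∎

### E. Proof of Theorem 4

**Step 1: A population with an interval of equilibria.** Define three functions on $\{1,\ldots,5\}$:
$$\phi_0=(-2,-1,0,1,2),\qquad\phi_1=(1,-1,0,-1,1),\qquad\phi_2=(-1,2,0,-2,1).$$
They have zero sum and are mutually orthogonal. Put
$$Q(z_0,z_1,z_2)=\tfrac15+\tfrac{z_0}{10}\phi_0+\tfrac{z_1}4\phi_1+\tfrac{z_2}{10}\phi_2.$$
If $|z_0|\le0.31$ and $|z_1|,|z_2|\le0.03$, this is a probability vector with entries in $[0.1,0.3]$, under which $\phi_l$ has mean $z_l$.

Let $c=0.01$ and $I=[2.85,3.15]$. Let $\mu(x)$ be $x-3$ truncated to $[-0.1,0.1]$. Step 2 provides functions $\lambda_1,\lambda_2$ with modulus $8\psi$, with $|\lambda_l|\le0.01$ and $\lambda_l(3)=0$.

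Recency readers form the opinion $y(s)=(s_1+5s_2)/6$. This maps the 25 windows bijectively onto the multiples of $1/6$ in $[1,5]$. Only $y(3,3)=3$ lies in $I$. Define a response $q$ by
$$q(\cdot\mid x)=Q\big(3\mu(x)-3c\lambda_1(x)\lambda_2(x),\,3\lambda_1(x),\,3\lambda_2(x)\big),\qquad x\in I,$$
$$q(\cdot\mid y(s))=Q\big(3c\,\phi_1(s_2)\phi_2(s_1),\,0,\,0\big).$$
The two formulas agree at $3$. Interpolate linearly on the rest of $[1,5]$. Then $q$ has modulus $C\psi$.

One third of the users are unbiased, with uniform intrinsic ratings. One third are aggregate readers and one third are recency readers. Both reader types have intrinsic rating 3, strength 1 and response $q$. Thus $\Theta(y-3)=\sum_m(m-3)q(m\mid y)$, extended by constants outside $[-2,2]$.

The rating law is $p=\frac13\big(Q(0,0,0)+q(\cdot\mid x)+q(\cdot\mid y(s))\big)$. Its entries lie in $[0.1,0.3]$, and its mean is always within $0.13$ of $3$. For $x\in I$,
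$$p(\cdot\mid x,s)=Q\big(\mu(x)+c[\phi_1(s_2)\phi_2(s_1)-\lambda_1(x)\lambda_2(x)],\ \lambda_1(x),\ \lambda_2(x)\big).\tag{18}$$
Under $\pi_x$, the bracket has mean zero. So $g(x)=3+\mu(x)-x$ on $I$.

It follows that $\mathcal E=[2.9,3.1]$, with $g>0$ to its left and $g<0$ to its right. By Theorem 2, almost surely all limit points of $X_t$ lie in $\mathcal E$. In particular, $X_t\in I'\triangleq[2.87,3.13]$ for all large $t$.

**Step 2: The functions $\lambda_1,\lambda_2$.** For $j\ge1$, let $A_j=2^{70^j}$ and $w_j=A_j^{-35}$. Let $Z_j$ be the set of rationals in $[1,5]$ whose reduced denominator lies in $(A_j,A_j^4]$. For signs $\sigma_z=\pm1$, to be chosen in Step 4, put
$$f_j(x)=\sum_{z\in Z_j}\sigma_z\max\{0,\,1-|x-z|/w_j\}.$$
Points of $Z_j$ are at least $A_j^{-8}$ apart, so these tents are disjoint. Thus $|f_j|\le1$, and $f_j$ is $1/w_j$-Lipschitz. A rational $x$ with denominator at most $A_j^{30}$ is at distance at least $A_j^{-34}$ from every point of $Z_j\setminus\{x\}$. For such $x$,
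$$f_j(x)=\sigma_x\ \text{ if }x\in Z_j,\qquad f_j(x)=0\ \text{ otherwise}.\tag{19}$$

Split the integral in (9) at the points $w_j$. Its divergence gives $\sum_j\psi(w_j)^2\ln A_j=\infty$. We thin the indices in three ways, each of which preserves divergence.

1. Discard every $j$ with $\psi(w_j)<1/A_j$. These contribute a finite sum.
2. Group the remaining indices by $\lfloor\log_2\psi(w_j)\rfloor$, and keep the largest index of each finite group. Since $\ln A_j$ grows geometrically, this index carries a fixed fraction of its group's sum.
3. Discard finitely many more, so that the kept values $\psi(w_j)$ sum to at most $0.01$.

Set $\epsilon_j=\psi(w_j)$ for kept $j$, and $\epsilon_j=0$ otherwise. Then $\sum\epsilon_j^2\ln A_j=\infty$. For every $j$,
$$\sum_{l<j}\epsilon_l/w_l\le A_j^{1/2}.\tag{20}$$
For kept $j$, we also have $\sum_{l\ge j}\epsilon_l\le3\epsilon_j$ and $\epsilon_j/w_j\ge A_j^{1/2}$.

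Divide the indices into consecutive finite runs, each with $\sum\epsilon_j^2\ln A_j\ge1000$. Let $\tau_j$ equal $+1$ and $-1$ on alternate runs. Define
$$\lambda_1=\sum_j\epsilon_jf_j,\qquad\lambda_2=-\sum_j\tau_j\epsilon_jf_j.$$
Both vanish at $3$, by (19). To check the modulus, take two points at distance $r$. Levels with $w_j\le r$ contribute at most $6\psi(r)$ to the difference of values. Let $j$ be the last kept level with $w_j>r$, if there is one. By (20), the levels up to $j$ contribute at most $2r\psi(w_j)/w_j\le2\psi(r)$. So both functions have modulus $8\psi$, whatever the signs.

**Step 3: The drift within an epoch.** Epoch $j$ is the time interval $[A_j,A_{j+1}]$. Within it, write $A,\epsilon,\tau,f$ for $A_j,\epsilon_j,\tau_j,f_j$. The denominator of $X_t$ divides $t$, so by (19) all higher levels vanish at $X_t$. Thus
$$\lambda_1(X_t)=\ell_1(X_t)+\epsilon f(X_t),\qquad\lambda_2(X_t)=\ell_2(X_t)-\tau\epsilon f(X_t),$$
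where $\ell_1,\ell_2$ collect the levels below $j$. By (20), they are $A^{1/2}$-Lipschitz.

Write $z_t\simeq z'_t$ if, almost surely,
$$\sum_{t=a}^{b-1}\frac{z_t-z'_t}{t+1}=O(a^{-1/3})$$
uniformly over all epochs and all $a<b$ in a common epoch. The implied constant may be random. Three kinds of term are $\simeq0$:

- bounded martingale differences $\xi_{t+1}$, by almost sure convergence of $\sum t^{1/3}\xi_{t+1}/(t+1)$ and summation by parts;
- differences $z_t-z_{t+1}$ of a uniformly bounded sequence, which may depend on the epoch;
- terms of size $O(t^{-1/2})$.

Since (18) applies at all large times,
$$\phi_1(R_t)\phi_2(R_{t-1})\simeq\phi_1(R_{t+1})\phi_2(R_t)\simeq\lambda_1(X_t)\phi_2(R_t).$$
Using (18) again,
$$R_{t+1}-X_t\simeq g(X_t)+c\lambda_1(X_t)\big(\phi_2(R_t)-\lambda_2(X_t)\big).$$
Since $|\ell_1(X_{t+1})-\ell_1(X_t)|\le4t^{-1/2}$, we also have
$$\ell_1(X_t)\phi_2(R_t)\simeq\ell_1(X_{t+1})\phi_2(R_{t+1})\simeq\ell_1(X_t)\phi_2(R_{t+1})\simeq\ell_1(X_t)\lambda_2(X_t).$$
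So the part $\ell_1$ of $\lambda_1$ contributes no drift. Put $V_t=f(X_t)(\phi_2(R_t)-\ell_2(X_t))$. For $a<b$ in epoch $j$, we obtain
$$X_b-X_a=\sum_{t=a}^{b-1}\frac{g(X_t)+c\,\epsilon V_t+c\,\tau\epsilon^2f(X_t)^2}{t+1}+O(a^{-1/3}).\tag{21}$$

**Step 4: Choosing the signs to cancel $V_t$.** We choose the signs level by level. Suppose those below level $j$ are fixed, and let $L=A^{1/2}$. Take $k\in\{A,A+L,\ldots,A^{30}-L\}$, a point $x\in I'$ with $kx\in\mathbb Z$, and a window $s$. Run the Markov chain $(X_t,S_t)$ for $L$ steps from $(x,s)$ at time $k$. It stays in $I$, because $4L/k<0.02$. It does not depend on levels above $j$.

Let $Z^{(t)}=\{z\in Z_j:tz\in\mathbb Z\}$. The sets $Z^{(k)},\ldots,Z^{(k+L-1)}$ are disjoint, because all denominators in $Z_j$ exceed $L$. By (19), the expectation of $V_t$ under this chain is
$$v_t=\sum_{z\in Z^{(t)}}\sigma_z\,\mathbb E\big[(\phi_2(R_t)-\ell_2(z))\mathbb 1_{\{X_t=z\}}\big],\qquad|v_t|\le3.$$
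By (18) and (19), the coefficient of $\sigma_z$ involves only the level-$j$ signs in $Z^{(k)}\cup\cdots\cup Z^{(t-1)}$.

Now draw the level-$j$ signs independently and uniformly. Then $(v_t)$ is a martingale difference sequence with respect to these signs. By the Azuma–Hoeffding inequality, the bound
$$\Big|\sum_{t=k}^{k+L-1}\frac{v_t}{t+1}\Big|\le\frac{L^{3/4}}k\tag{22}$$
fails with probability at most $2\exp(-A^{1/4}/18)$. There are at most $25A^{60}$ triples $(k,x,s)$, and $50A^{60}\exp(-A^{1/4}/18)<1$ for $A\ge2^{70}$. So some choice of signs satisfies (22) for all triples. Fix such a choice at every level. The population is now deterministic.

For the actual rating process, define
$$W_j=\sum_k\mathbb 1_{\{X_k\in I'\}}\sum_{t=k}^{k+L-1}\frac{V_t}{t+1},$$
with $k$ ranging over the values above. The term indexed by $k$ is $\mathcal H_{k+L}$-measurable and bounded by $3L/k$. Its conditional mean given $\mathcal H_k$ is bounded by (22). After centering, the terms are orthogonal. Hence
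$$\mathbb E|W_j|\le\sum_k\frac{L^{3/4}}k+\Big(\sum_k\frac{9L^2}{k^2}\Big)^{1/2}\le CA^{-1/8}\ln A.$$
Thus $\sum_j|W_j|<\infty$ almost surely. For all large $j$, every indicator in $W_j$ equals one.

**Step 5: Each epoch moves the average in direction $\tau$.** Consider a late epoch throughout which $\tau g(X_t)\ge0$.

Let $A^3\le t<A^4$. Given $\mathcal H_{t-1}$, the five possible values of $X_t$ lie within $4/t<A^{-2}$ of each other. So at most one has denominator at most $A$, and the others belong to $Z_j$. Hence $\mathbb E[f(X_t)^2\mid\mathcal H_{t-1}]\ge0.7$. By martingale convergence, almost surely for all large $j$,
$$\sum_{t=A^3}^{A^4-1}\frac{f(X_t)^2}{t+1}\ge\frac12\ln A.$$
Now (21) gives
$$\tau(X_{A^{30}}-X_A)\ge\frac c2\,\epsilon^2\ln A-|W_j|-O(A^{-1/3}).\tag{23}$$

We claim that the rest of the epoch cannot undo this gain:
$$\tau(X_{A^{70}}-X_{A^{30}})\ge-A^{-8}.\tag{24}$$
Otherwise $X$ crosses an interval of length $A^{-8}$ in direction $-\tau$. This interval meets at most two tents, so it contains a subinterval of length $A^{-8}/4$ on which $f=0$. Steps have size at most $4A^{-30}$. So there are times $A^{30}\le a<b\le A^{70}$ with $f(X_t)=0$ for $a\le t<b$ and
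$$\tau(X_b-X_a)\le-A^{-8}/4+4A^{-30}.$$
But (21) gives $\tau(X_b-X_a)\ge-O(A^{-10})$. This is a contradiction for large $j$, which proves (24).

**Step 6: Oscillation.** Suppose $\limsup X_t<3.1$. Then $g(X_t)\ge0$ for all large $t$. Sum (23) and (24) over a late run with $\tau_j=1$. The error terms are summable in $j$, so during this run $X$ increases by at least $\frac c2\cdot1000-o(1)=5-o(1)$. This is impossible in $[1,5]$. Hence $\limsup X_t=3.1$ almost surely. The runs with $\tau_j=-1$ give $\liminf X_t=2.9$ in the same way. ∎

**Proof of Corollary 1.** A continuous, time-independent rating law with full support satisfies Assumptions 1 and 3, with $\delta_k=0$. Sufficiency follows from Theorem 3, and necessity from Theorem 4. ∎
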